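# THE EXACT STEP SIZE RANGE OF THE PROJECTIVE DOUBLE INERTIAL ISHIKAWA FORWARD-BACKWARD ALGORITHM WITH CONSTANT STEP SIZE AND INNER WEIGHT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the projective double inertial Ishikawa forward-backward algorithm for the inclusion $0\in(\mathbb F+\mathbb G)f$ in a Hilbert space, where $\mathbb F$ is $\beta$-cocoercive, $\mathbb G$ is maximal monotone, and the projection set contains a solution. Its existing convergence theorem needs step sizes $\gamma<2\beta$, and relaxed forward-backward splitting is known to allow $\gamma<4\beta$. For a constant step size, a constant inner weight and summable inertial terms, we give an explicit necessary and sufficient condition for the existence of outer weights that guarantee weak convergence on all such problems. A suitable inner weight exists exactly when $\gamma\le t^*\beta$, where $t^*\approx4.7466$ is the largest real root of $4t^3-33t^2+80t-64$. When the condition fails, the algorithm can stall at a non-solution in dimension at most four, whatever the outer weights and inertial parameters. We also prove weak convergence for variable parameters that stay uniformly inside our range. There, summability can be replaced by an explicit bound on constant inertial parameters.

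**Keywords.** Variational inclusion problem, Ishikawa iteration, inertial method, weak convergence, sharp step size.

## 1. Introduction and Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space, $\mathbb F:\mathcal H\to\mathcal H$ is $\beta$-cocoercive, and $\mathbb G:\mathcal H\to2^{\mathcal H}$ is maximal monotone. The variational inclusion problem asks for a point $f$ with

$$0\in(\mathbb F+\mathbb G)f. \tag{1.1}$$

For every $\gamma>0$, its solutions are the fixed points of the forward-backward operator

$$J=(I+\gamma\mathbb G)^{-1}(I-\gamma\mathbb F).$$

The classical analysis of this operator assumes $\gamma<2\beta$ [5].

Following work with Jun-On [13], Cholamjiak [6] combined the Ishikawa iteration [11] with two inertial terms and the projection onto a closed convex set $\mathcal P$:

$$\begin{cases} g^k=(1-\alpha^k)f^k+\alpha^kJ^kf^k,\\ h^{k+1}=(1-\beta^k)f^k+\beta^kJ^kg^k,\\ f^{k+1}=P_{\mathcal P}\big(h^{k+1}+\theta^k(h^{k+1}-h^k)+\delta^k(h^k-h^{k-1})\big).\end{cases} \tag{1.2}$$

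Here $J^k$ is $J$ with step size $\gamma^k$. We call $\alpha^k$ the inner weight and $\beta^k$ the outer weight. Theorem 2.2 of [6] gives weak convergence when $\mathcal P$ contains a solution, both weights lie in $(0,1]$ and stay away from $0$, the step sizes lie in a compact subinterval of $(0,2\beta)$, and

$$\sum_k|\theta^k|\,\|h^{k+1}-h^k\|<\infty,\qquad \sum_k|\delta^k|\,\|h^k-h^{k-1}\|<\infty. \tag{1.3}$$

Longer steps are known for the relaxed iteration $f^{k+1}=(1-b)f^k+bJf^k$. It converges for $\gamma<4\beta$ and $0<b<2-\gamma/(2\beta)$; see Giselsson [9], Bartz, Dao and Phan [4], Giselsson and Moursi [10], and Aragón-Artacho and Torregrosa-Belén [3].

A second operator evaluation can compensate for some loss of monotonicity, as Diakonikolas, Daskalakis and Jordan [7] and Pethick et al. [16] showed for extragradient methods. For $t=\gamma/\beta\ge2$, the residual $I-J$ is $t$-Lipschitz and satisfies their weak Minty inequality with constant $1-t/4$. Applying [16] to it gives a different method, also with two evaluations of $J$ per iteration, for $t<2+\sqrt6\approx4.45$. Methods with inner loops tolerate more negative constants [1].

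We show that (1.2), without modification, goes beyond both $4\beta$ and $(2+\sqrt6)\beta$, and we find where it stops.

- Theorem 2.2 extends the theorem of [6] to a larger range of variable parameters. It also allows (1.3) to be replaced by a bound on constant inertial parameters.
- Theorems 2.3–2.5 treat a constant inner weight and step size, with summable inertial terms. They characterize the pairs, boundary cases included, for which some outer weights guarantee convergence. The largest possible step size is $t^*\beta\approx4.7466\,\beta$.

The negative results concern (1.2) with a general set $\mathcal P$, and not all methods built from $J$. Our key identity and the matching counterexample follow the performance estimation approach of Drori and Teboulle [8] and Ryu et al. [17]. The argument for constant inertia adapts the energy method of Alvarez and Attouch [2], used with two inertial terms by Iyiola and Shehu [12].

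We first collect the standard tools.

**Definition 1.1.** An operator $\mathbb F$ is $\beta$-cocoercive, where $\beta>0$, if $\langle\mathbb Ff-\mathbb Fh,f-h\rangle\ge\beta\|\mathbb Ff-\mathbb Fh\|^2$ for all $f,h$. Equivalently, $I-2\beta\mathbb F$ is nonexpansive.

**Lemma 1.2.** [5, 14]

1. *$\mathbb F+\mathbb G$ is maximal monotone. Hence $y^k\rightharpoonup y$, $v^k\to0$ and $v^k\in(\mathbb F+\mathbb G)y^k$ imply $0\in(\mathbb F+\mathbb G)y$.*
2. *Every monotone subset of $\mathcal H\times\mathcal H$ lies in the graph of a maximal monotone operator.*
3. *Every nonexpansive map from a subset of $\mathbb R^d$ to $\mathbb R^d$ has a nonexpansive extension to $\mathbb R^d$.*

**Lemma 1.3.** [5] *If $r_k,\varepsilon_k,\varepsilon_k'\ge0$, $\sum_k(\varepsilon_k+\varepsilon_k')<\infty$ and $r_{k+1}\le(1+\varepsilon_k)r_k+\varepsilon_k'$, then $\{r_k\}$ converges.*

**Lemma 1.4.** [15, 5] *Let $\emptyset\ne\Psi\subset\mathcal H$. If $\lim_k\|f^k-p\|$ exists for each $p\in\Psi$ and all weak sequential cluster points of $\{f^k\}$ lie in $\Psi$, then $\{f^k\}$ converges weakly to a point of $\Psi$.*

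The following function governs all our results.

**Definition 1.5.** Let
$$\Omega=\{(a,t)\in[0,1]\times(0,\infty):a(t-1)<1\}.$$
Let $\Omega_1$ consist of the points of $\Omega$ with $a=0$ or $t(1+a)\le4$, and let $\Omega_2=\Omega\setminus\Omega_1$. With $S=\sqrt{(1+a)(1+a-at)}$, define

$$c(a,t)=\frac{1-t/4+\omega}{1+a},\qquad \omega=\begin{cases}\dfrac a{1+a}&\text{on }\Omega_1,\\[2mm] \dfrac a2+\dfrac{a^2(t-2)}{4(1-S)}&\text{on }\Omega_2.\end{cases}$$

A pair $(a,t)$ is *admissible* if $(a,t)\in\Omega$ and $c(a,t)\ge0$.

We write $\tau=t/2$ and $\rho=1-t/4$. On $\Omega_1$,

$$2c-1=\frac{2-t}{2(1+a)}+\frac{a(1-a)}{(1+a)^2}. \tag{1.4}$$

On $\Omega_2$ we have $0<a<1$ and $t>2$. Also $0<S<1-a$, because $S^2<(1+a)^2-4a$. There we put $x=1-a(\tau-1)+S$. Then

$$x(x-2S)=a^2\tau^2,\qquad \omega=\frac{a(2-x)}{2(1-S)},\qquad \frac{\tau}{t-1}<x<\tau. \tag{1.5}$$

The equalities follow by substitution. The inequalities follow from $x>1-\frac{\tau-1}{t-1}$ and $x<2-a\tau<\tau$.

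The next lemma is purely algebraic. Given $(a,t)\in\Omega$ and arbitrary vectors $f,p,u,v,U,V$, put

$$y=f-u,\qquad g=f-au,\qquad z=g-v,\qquad e=u-v,\qquad n=y-z=au-e,$$
$$D=f-z=au+v=u+n=(1+a)u-e,\qquad W=U-V,\qquad X=aU+V-\tau D,$$

and

$$\begin{aligned} s_1&=\langle u-U,y-p\rangle, & s_2&=\langle U,f-p\rangle-\|U\|^2/t,\\ s_3&=\langle v-V,z-p\rangle, & s_4&=\langle V,g-p\rangle-\|V\|^2/t,\\ s_5&=\langle e-W,n\rangle, & s_6&=\langle W,au\rangle-\|W\|^2/t.\end{aligned}$$

**Lemma 1.6.** *With this notation,*

$$(1+a)\big(\langle D,f-p\rangle-c\|D\|^2\big)=(1+a)(as_1+as_2+s_3+s_4)+\frac{\|X\|^2}t+\lambda s_5+\mu s_6+Z, \tag{1.6}$$

*where $\lambda,\mu,Z\ge0$ are as follows.*

1. *If $a=0$, then $\lambda=\mu=Z=0$.*
2. *On $\Omega_1$ with $a>0$,*
$$\lambda=\mu=1-a,\qquad Z=\Big(\frac1{1+a}-\frac t4\Big)\|e\|^2+\frac{\|W-\tau e\|^2}t.$$
3. *On $\Omega_2$,*
$$\lambda=\frac{aS}{1-S},\qquad \mu=\frac{a\tau}{x(1-S)}-a>0,\qquad Z=\frac{a\|W-a\tau u+xn\|^2}{2x(1-S)}.$$

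*Moreover, $0\le\omega\le a/(1+a)$, and $c$ is continuous on $\Omega$.*

*Proof.* Consider the quadratic form
$$E(r,w)=\|r\|^2-\langle r,w\rangle+\frac{\|w\|^2}t=\rho\|r\|^2+\frac{\|w-\tau r\|^2}t.$$
By the definitions,

$$\begin{aligned}s_1+s_2&=\langle u,f-p\rangle-E(u,U),\\ s_3+s_4&=\langle v,f-p\rangle-a\langle u,v\rangle-E(v,V),\\ s_5+s_6&=a\langle e,u\rangle-E(e,W).\end{aligned} \tag{1.7}$$

Since $E$ is quadratic,
$$(1+a)\big(aE(u,U)+E(v,V)\big)=E(D,aU+V)+aE(e,W).$$
Combining this with (1.7) and $ae+(1+a)v=D$ gives

$$(1+a)\langle D,f-p\rangle=(1+a)(as_1+as_2+s_3+s_4)+\rho\|D\|^2+\frac{\|X\|^2}t+a\big(\langle D,u\rangle-s_5-s_6\big).$$

It therefore suffices to prove

$$a\big(\langle D,u\rangle-s_5-s_6\big)=\omega\|D\|^2+\lambda s_5+\mu s_6+Z. \tag{1.8}$$

Case 1 is trivial. In case 2, the relation $(1+a)u-D=e$ and (1.7) give
$$a\langle D,u\rangle-\frac a{1+a}\|D\|^2-s_5-s_6=E(e,W)-\frac a{1+a}\|e\|^2=Z,$$
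which is (1.8).

In case 3, put $W'=W-a\tau u$. Then

$$s_5=-a(\tau-1)\langle u,n\rangle-\|n\|^2-\langle W',n\rangle,\qquad s_6=\frac{a^2\tau^2\|u\|^2-\|W'\|^2}t. \tag{1.9}$$

Using (1.5), $D=u+n$ and $2-x-a(\tau-1)=1-S$, we obtain

$$\begin{aligned}s_5+\frac\tau xs_6+\frac{\|W'+xn\|^2}{2x}&=\Big(\frac x2-S\Big)\|u\|^2-a(\tau-1)\langle u,n\rangle-\Big(1-\frac x2\Big)\|n\|^2\\&=(1-S)\langle D,u\rangle-\Big(1-\frac x2\Big)\|D\|^2.\end{aligned}$$

Multiplying by $a/(1-S)$ and rearranging gives (1.8).

Clearly $\omega\ge0$. Taking $e=W=0$ and $u\ne0$ in (1.8) gives $\omega\le a/(1+a)$. These bounds show continuity at $a=0$. On the curve $t(1+a)=4$ with $0<a<1$ we have $S=1-a$, so the two formulas for $\omega$ agree there. □

We now apply the identity to the Ishikawa step.

**Lemma 1.7.** *Let $(a,t)\in\Omega$, $\gamma=t\beta$ and $\mathbb Df=f-J((1-a)f+aJf)$. For $f\in\mathcal H$ and a solution $p$ of (1.1), put*
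$$\Gamma=\langle\mathbb Df,f-p\rangle-c(a,t)\|\mathbb Df\|^2.$$
*Then the following hold.*

1. *$\Gamma\ge0$.*
2. *$\|\mathbb Df\|\ge\kappa(a,t)\|f-Jf\|$, where $\kappa$ is continuous and positive on $\Omega$.*
3. *If $t>2$, then $\|\mathbb Df\|^4\le C\,\Gamma\,\|f-p\|^2$, where $C$ depends only on $(a,t)$.*

*Proof.* In Lemma 1.6 take
$$u=f-Jf,\qquad v=g-Jg,\qquad U=\gamma(\mathbb Ff-\mathbb Fp),\qquad V=\gamma(\mathbb Fg-\mathbb Fp).$$
Then $y=Jf$, $z=Jg$ and $D=\mathbb Df$.

(1) We have $u-\gamma\mathbb Ff\in\gamma\mathbb Gy$, $v-\gamma\mathbb Fg\in\gamma\mathbb Gz$ and $-\gamma\mathbb Fp\in\gamma\mathbb Gp$. Monotonicity gives $s_1,s_3,s_5\ge0$, and cocoercivity gives $s_2,s_4,s_6\ge0$. Now use (1.6).

(2) If $t\le2$, then (1.7) gives $\rho\|e\|^2\le a\langle e,u\rangle$. Hence
$$\|D\|\ge(1+a)\|u\|-\|e\|\ge\Big(1-\frac{at}{4-t}\Big)\|u\|.$$
If $t\ge2$, then $s_5\ge0$ gives $\|n\|\le\|au-W\|$, and $s_6\ge0$ gives $\|W-a\tau u\|\le a\tau\|u\|$. Thus

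$$\|n\|\le r\|u\|,\qquad r:=a(t-1)<1, \tag{1.10}$$

and $\|D\|\ge(1-r)\|u\|$. The two coefficients are positive on the respective parts of $\Omega$ and agree at $t=2$.

(3) Here $a<1$. Let $C$ denote constants that depend only on $(a,t)$. By (1.6), $\|X\|^2\le C\Gamma$ and $as_6\le C\Gamma$. Since $J$ is $(1+t)$-Lipschitz and fixes $p$, we also have $\|u\|+\|D\|\le C\|f-p\|$ and $\Gamma\le C\|f-p\|^2$.

Put $Y=aU+V=X+\tau D$. We have $(1+a)V=Y-aW$ and $(1+a)(a\|U\|^2+\|V\|^2)=\|Y\|^2+a\|W\|^2$. Therefore
$$0\le(1+a)(as_2+s_4)=\langle Y,(1+a)(f-p)-au\rangle-\frac{\|Y\|^2}t+as_6.$$
Substitute $Y=X+\tau D$ and $(1+a)\langle D,f-p\rangle=(1+a)\Gamma+(\rho+\omega)\|D\|^2$. This yields

$$\begin{aligned}\tau\Big[a\langle D,u\rangle+\Big(\frac{t-2}4-\omega\Big)\|D\|^2\Big]&\le\tau(1+a)\Gamma+as_6+\langle X,(1+a)(f-p)-au-D\rangle\\&\le C\sqrt\Gamma\,\|f-p\|.\end{aligned} \tag{1.11}$$

By (1.10),
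$$(1+r)\langle D,u\rangle-\|D\|^2=r\|u\|^2-(1-r)\langle n,u\rangle-\|n\|^2\ge0.$$
Since $\omega\le a/(1+a)$, the bracket in (1.11) is at least
$$\Big(\frac{t-2}4+\frac a{1+r}-\frac a{1+a}\Big)\|D\|^2=(t-2)\Big(\frac14-\frac{a^2}{(1+a)(1+r)}\Big)\|D\|^2.$$
The last coefficient is positive because $r\ge a$ and $a<1$. Squaring proves the claim. □

## 2. Weak Convergence Results

From now on, $\mathcal P\subset\mathcal H$ is closed and convex, and
$$\Psi:=(\mathbb F+\mathbb G)^{-1}(0)\cap\mathcal P\ne\emptyset.$$
The algorithm is that of [6], with the restriction on the step sizes removed and $\alpha^k=0$ allowed.

**Algorithm 2.1.** *(PDI-IFBS)*

**Initialization:** Choose $f^0,h^{-1},h^0\in\mathcal H$, $\alpha^k\in[0,1]$, $\beta^k\in(0,1]$, $\gamma^k>0$ and $\theta^k,\delta^k\in\mathbb R$. For $k=0,1,\dots$, perform the following steps.

**Step 1:** $g^k=(1-\alpha^k)f^k+\alpha^kJ^kf^k$.

**Step 2:** $h^{k+1}=(1-\beta^k)f^k+\beta^kJ^kg^k$.

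**Step 3:** $f^{k+1}=P_{\mathcal P}(h^{k+1}+\xi^k)$, where $\xi^k=\theta^k(h^{k+1}-h^k)+\delta^k(h^k-h^{k-1})$.

We write $r_+=\max\{r,0\}$.

**Theorem 2.2.** *Suppose that the pairs $(\alpha^k,\gamma^k/\beta)$ lie in a compact subset of $\Omega$, that $\inf_k\beta^k>0$, and that for some $\nu\in(0,1)$,*
$$\beta^k\le2(1-\nu)\,c(\alpha^k,\gamma^k/\beta)\quad\text{for all }k.$$
*Assume one of the following conditions:*

**(I1)** $\sum_k\|\xi^k\|<\infty$;

**(I2)** *$\theta^k\equiv\theta$ and $\delta^k\equiv\delta$, where $q=|\theta|+|\delta|<1$ and $q(1+q)+2\delta_+<\nu(1-q)^2$.*

*Then the sequence $\{f^k\}$ of Algorithm 2.1 converges weakly to a point of $\Psi$.*

*Proof.* Fix $p\in\Psi$. Put $D^k=f^k-J^kg^k$, so that $h^{k+1}=f^k-\beta^kD^k$, and put $c_k=c(\alpha^k,\gamma^k/\beta)$. By Lemma 1.7(1),
$$\|h^{k+1}-p\|^2\le\|f^k-p\|^2-\beta^k(2c_k-\beta^k)\|D^k\|^2\le\|f^k-p\|^2-\frac\nu{1-\nu}\|h^{k+1}-f^k\|^2.$$
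For $k\ge1$ let $w^k=h^k+\xi^{k-1}$. Since $f^k=P_{\mathcal P}w^k$, we have $\|f^k-p\|^2\le\|w^k-p\|^2-\|w^k-f^k\|^2$. Hence

$$\|h^{k+1}-p\|^2\le\|w^k-p\|^2-\Lambda_k, \tag{2.1}$$

where, by convexity of the squared norm,

$$\Lambda_k:=\|w^k-f^k\|^2+\frac\nu{1-\nu}\|h^{k+1}-f^k\|^2\ge\nu\|h^{k+1}-w^k\|^2. \tag{2.2}$$

We claim that

$$\lim_k\|h^k-p\|\text{ exists}\quad\text{and}\quad\xi^k\to0. \tag{2.3}$$

Under (I1), this follows from $\|h^{k+1}-p\|\le\|h^k-p\|+\|\xi^{k-1}\|$ and Lemma 1.3.

Under (I2), put
$$\Delta_k=h^k-h^{k-1},\qquad \phi_k=\|h^k-p\|^2,\qquad \psi_k=\phi_k-\theta\phi_{k-1}-\delta\phi_{k-2}.$$
Expand $\|w^k-p\|^2$ in (2.1), using
$$\begin{aligned}2\langle h^k-p,\Delta_k\rangle&=\phi_k-\phi_{k-1}+\|\Delta_k\|^2,\\ 2\langle h^k-p,\Delta_{k-1}\rangle&=\phi_{k-1}-\phi_{k-2}+\|\Delta_{k-1}\|^2+2\langle\Delta_k,\Delta_{k-1}\rangle.\end{aligned}$$
For $k\ge1$ this gives

$$\psi_{k+1}\le\psi_k+R_k-\Lambda_k,\qquad R_k:=q\|\Delta_k\|^2+2\delta_+\|\Delta_{k-1}\|^2+\|\xi^{k-1}\|^2. \tag{2.4}$$

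Let $M_N=(\sum_{k=0}^{N+1}\|\Delta_k\|^2)^{1/2}$. Since $h^{k+1}-w^k=\Delta_{k+1}-\xi^{k-1}$, Minkowski's inequality gives
$$\Big(\sum_{k=1}^N\|\xi^{k-1}\|^2\Big)^{1/2}\le qM_N,\qquad\Big(\sum_{k=1}^N\|h^{k+1}-w^k\|^2\Big)^{1/2}\ge(1-q)M_N-M_0.$$
Summing (2.4) and using (2.2), we obtain

$$\psi_{N+1}\le\psi_1-\varepsilon M_N^2+2M_0M_N,\qquad\varepsilon:=\nu(1-q)^2-q(1+q)-2\delta_+>0. \tag{2.5}$$

Thus $\{\psi_k\}$ is bounded above, and $\phi_k\le q\max\{\phi_{k-1},\phi_{k-2}\}+C$ for some constant $C$. As $q<1$, the sequence $\{\phi_k\}$ is bounded, and so is $\{\psi_k\}$. By (2.5), $\{M_N\}$ is bounded. Consequently $\xi^k\to0$ and $\sum_kR_k<\infty$.

By (2.4) and Lemma 1.3, applied after adding a constant, $\psi_k$ has a limit $\bar\psi$. With $\bar\phi=\bar\psi/(1-\theta-\delta)$, the definition of $\psi_k$ gives
$$\limsup_k|\phi_k-\bar\phi|\le q\limsup_k|\phi_k-\bar\phi|.$$
Hence $\phi_k\to\bar\phi$, which proves (2.3).

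In both cases, (2.1) and (2.3) imply $\Lambda_k\to0$. Therefore $f^k-h^k\to0$, so $\lim_k\|f^k-p\|$ exists. Also $D^k\to0$, because $\inf_k\beta^k>0$. Lemma 1.7(2) and compactness give

$$f^k-J^kf^k\to0. \tag{2.6}$$

Finally, put $y^k=J^kf^k$. Then
$$\frac{f^k-y^k}{\gamma^k}-\mathbb Ff^k+\mathbb Fy^k\in(\mathbb F+\mathbb G)y^k.$$
The left side tends to $0$ by (2.6), since $\inf_k\gamma^k>0$ and $\mathbb F$ is Lipschitz. By Lemma 1.2(1), every weak sequential cluster point of $\{f^k\}$ solves (1.1). It also lies in the weakly closed set $\mathcal P$. Lemma 1.4 completes the proof. □

For a constant inner weight and step size, Lemma 1.7(3) lets us reach the boundary cases $\beta^k=2c$ and $c=0$.

**Theorem 2.3.** *Let $\alpha^k\equiv a$ and $\gamma^k\equiv t\beta$, where $(a,t)$ is admissible, and let $c=c(a,t)$. Assume (I1) and*
$$\sum_k\beta^k=\infty,\qquad\sum_k\beta^k(\beta^k-2c)_+<\infty.$$
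*If $(a,t)=(0,2)$, assume also $\sup_k\beta^k<1$. Then $\{f^k\}$ converges weakly to a point of $\Psi$.*

*Proof.* Fix $p\in\Psi$, and let $\ell$ be a Lipschitz constant of $\mathbb D$. Put $d_k=\|\mathbb Df^k\|$, so that $d_k\le\ell\|f^k-p\|$. Let $\Gamma_k\ge0$ be the quantity of Lemma 1.7 at $f^k$. Then

$$\|h^{k+1}-p\|^2=\|f^k-p\|^2-2\beta^k\Gamma_k-\beta^k(2c-\beta^k)d_k^2. \tag{2.7}$$

The numbers $\varepsilon_k=\ell^2\beta^k(\beta^k-2c)_+$ are summable, and
$$\|f^{k+1}-p\|\le\|h^{k+1}-p\|+\|\xi^k\|\le(1+\varepsilon_k)\|f^k-p\|+\|\xi^k\|.$$
By Lemma 1.3, $\lim_k\|f^k-p\|$ exists. In particular $\{f^k\}$, $\{h^k\}$ and $\{d_k\}$ are bounded, and $\|f^{k+1}-p\|^2\le\|h^{k+1}-p\|^2+C\|\xi^k\|$. Summing (2.7) gives
$$\sum_k\beta^k\big(2\Gamma_k+(2c-\beta^k)_+d_k^2\big)<\infty.$$
If $t>2$, we apply Lemma 1.7(3). If $t\le2$, then $\inf_k(2c-\beta^k)>0$ by (1.4) and the extra assumption at $(0,2)$. In either case,

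$$\sum_k\beta^kd_k^4<\infty. \tag{2.8}$$

For $k\ge1$ we have $f^k\in\mathcal P$, so $\|f^{k+1}-f^k\|\le\beta^kd_k+\|\xi^k\|$. Hence $d_{k+1}\le(1+\ell\beta^k)d_k+\ell\|\xi^k\|$. By boundedness,
$$d_{k+1}^4\le d_k^4+C\big(\beta^kd_k^4+\|\xi^k\|\big).$$
By (2.8) and Lemma 1.3, $\{d_k^4\}$ converges. Its limit is $0$ because $\sum_k\beta^k=\infty$. Lemma 1.7(2) gives (2.6), and the last paragraph of the proof of Theorem 2.2 applies. □

We next show that no choice of the other parameters can make up for a pair that is not admissible.

**Theorem 2.4.** *Let $\beta>0$, and suppose that $(a,t)\in[0,1]\times(0,\infty)$ is not admissible. Then there exist*

- *a Euclidean space of dimension at most four,*
- *a $\beta$-cocoercive $\mathbb F$ and a maximal monotone $\mathbb G$ on it with $0\in(\mathbb F+\mathbb G)0$, and*
- *a point $f$ that does not solve (1.1),*

*with the following property. For $\mathcal P=\mathbb Rf$, $\alpha^k\equiv a$, $\gamma^k\equiv t\beta$ and $f^0=h^0=h^{-1}=f$, Algorithm 2.1 gives $f^k=f$ for all $k$, for every choice of $\{\beta^k\}$, $\{\theta^k\}$ and $\{\delta^k\}$.*

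*Proof.* Put $\gamma=t\beta$, and define $\mathbb D$ by the formula of Lemma 1.7. It suffices to arrange

$$J0=0,\qquad Jf\ne f,\qquad\langle\mathbb Df,f\rangle=0. \tag{2.9}$$

Indeed, $P_{\mathcal P}$ then maps the affine set $f+\mathbb R\,\mathbb Df$ to $f$. By induction, all points $h^{k+1}$ and $h^{k+1}+\xi^k$ lie in that set, and $f^{k+1}=f$.

If $a(t-1)\ge1$, take $\mathcal H=\mathbb R$, $\mathbb G=0$, $\gamma\mathbb F=(1+1/a)I$ and $f=1$. The operator $\mathbb F$ is $\beta$-cocoercive because $1+1/a\le t$. Here $J=-I/a$ and $\mathbb D=0$, so (2.9) holds.

Now let $(a,t)\in\Omega$ and $c<0$. Then $t>4$. In the notation of Lemma 1.6 with $p=0$, we first find vectors satisfying

$$s_1,\dots,s_6\ge0,\qquad u\ne0,\qquad\langle D,f\rangle=0. \tag{2.10}$$

*Case $a=0$.* For $u\ne0$ we have $E(u,\tau u)=\rho\|u\|^2<0$. So there is a basis $u,U$ of $\mathbb R^2$ with $E(u,U)<0$. Put $v=u$ and $V=U$, and choose $f$ with $\langle u,f\rangle=0$ and $s_2=0$. Then $s_1=s_3=-E(u,U)>0$ and $s_4=s_5=s_6=0$.

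*Case $a>0$.* Here $(a,t)\in\Omega_2$. The quantities $s_5$, $s_6$ and
$$\Theta:=(1+a)c\|D\|^2+\frac{\|X\|^2}t+\lambda s_5+\mu s_6+Z$$
are continuous functions of $(u,v,U,V)$ alone. Prescribing $(u,v,U,V)$ is equivalent to prescribing $(u,n,W,X)$.

By (1.5), the number $\frac{\tau(x-1)}{x(\tau-1)}$ lies in $(-1,1)$. Choose $u,n\in\mathbb R^4$ with $\|u\|=1$ and $\|n\|=a\tau/x$, such that this number is the cosine of their angle. Then
$$a(\tau-1)\langle u,n\rangle=(x-1)\|n\|^2.$$
Put $W=a\tau u-xn$ and $X=0$. By (1.9), $s_5=s_6=Z=0$. Moreover $\|n\|<a(t-1)<1$, so $D\ne0$ and $\Theta<0$.

Let $m=au-W$. Keeping $u$ and $X$ fixed, replace $(m,n)$ by $(\sigma m,\sigma^2n)$ with $0<\sigma<1$. Then $s_5=\langle m-n,n\rangle$ becomes $\sigma^3(1-\sigma)\|n\|^2>0$. The quantity $s_6$ also becomes positive, since it is concave in $m$ and equals $a^2(1-1/t)>0$ at $m=0$. For $\sigma$ close to $1$ we thus have
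$$s_5>0,\qquad s_6>0,\qquad\Theta<0.$$
These inequalities survive small perturbations, so we may assume that $u,v,U,V$ form a basis of $\mathbb R^4$.

The functions $s_1,\dots,s_4$ are affine in $f$, with linearly independent gradients $u-U$, $U$, $v-V$, $V$. Choose $f$ such that
$$s_1=s_2=s_4=0,\qquad s_3=-\frac{\Theta}{1+a}>0.$$
Then (1.6) gives $\langle D,f\rangle=0$, which proves (2.10).

*Construction of the operators.* For any vectors $r,w$,
$$\|r-w/\tau\|^2=\|r\|^2-\frac2\tau\Big(\langle r,w\rangle-\frac{\|w\|^2}t\Big).$$
Since $s_2,s_4,s_6\ge0$, the assignment
$$0\mapsto0,\qquad f\mapsto f-U/\tau,\qquad g\mapsto g-V/\tau$$
is therefore well defined and nonexpansive. Extend it to a nonexpansive map $N$ by Lemma 1.2(3), and put $\mathbb F=(I-N)/(2\beta)$. This operator is $\beta$-cocoercive, with $\mathbb F0=0$, $\gamma\mathbb Ff=U$ and $\gamma\mathbb Fg=V$.

Since $s_1,s_3,s_5\ge0$, the pairs
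$$(0,0),\qquad\big(y,(u-U)/\gamma\big),\qquad\big(z,(v-V)/\gamma\big)$$
form a monotone set. Let $\mathbb G$ be a maximal monotone extension. Then $J0=0$, $Jf=y\ne f$ and $Jg=z$. Thus $\mathbb Df=D$, and (2.9) follows. □

We say that sequences $\{\alpha^k\},\{\beta^k\},\{\gamma^k\}$ *guarantee convergence* if $\{f^k\}$ converges weakly to a point of $\Psi$ for all $\mathcal H,\mathbb F,\mathbb G,\mathcal P$ satisfying our standing assumptions with the given $\beta$, all initial points, and all inertial parameters satisfying (I1). Our main result is the following.

**Theorem 2.5.** *Let $\alpha^k\equiv a\in[0,1]$ and $\gamma^k\equiv t\beta>0$. The following are equivalent.*

1. *Some sequence $\{\beta^k\}\subset(0,1]$ guarantees convergence.*
2. *The sequence $\beta^k=1/(k+2)$ guarantees convergence.*
3. *$a(t-1)<1$ and $c(a,t)\ge0$.*

*An inner weight $a$ with these properties exists if and only if $t\le t^*$, where $t^*\in(4.74,4.75)$ is the largest real root of*
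$$\chi(t)=4t^3-33t^2+80t-64.$$
*One can take $a=1/4$ for $t\le4$, and*
$$a=a_t:=\frac{(5t-8)(t-4)}{2t^2}\qquad\text{for }4<t\le t^*.$$
*For $t<t^*$ these choices give $c(a,t)>0$, so small constant outer weights also guarantee convergence.*

*Proof.* Theorem 2.3 gives (3)⇒(2), and (2)⇒(1) is trivial. Theorem 2.4 with $\theta^k=\delta^k=0$ gives (1)⇒(3).

The polynomial $\chi$ is strictly increasing on $[4,\infty)$, and $\chi(4.74)<0<\chi(4.75)$. This locates $t^*$. If $t\le4$, then $(1/4,t)\in\Omega$ and $c(1/4,t)>0$.

Let $t>4$. Since $c(0,t)<0$, only the values $0<a<1/(t-1)$ matter, and for them $(a,t)\in\Omega_2$. Put $K=t-4-2a$ and $B=K-a^2(t-2)$. By Definition 1.5,

$$4(1+a)(1-S)\,c=a^2(t-2)-K(1-S)=KS-B. \tag{2.11}$$

Substituting $S^2=(1+a)(1+a-at)$ and expanding gives

$$\begin{aligned}\frac{B^2-K^2S^2}{a(1+a)}&=t^2a^2-(5t-8)(t-4)a+(t-2)(t-4)^2\\&=t^2(a-a_t)^2+\frac{(t-4)^2}{4t^2}\chi(t).\end{aligned} \tag{2.12}$$

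Suppose that $4<t\le t^*$. The function
$$a_t(t-1)=\tfrac12(5-8/t)(1-4/t)(t-1)$$
is increasing for $t>4$ and is less than $0.99$ at $t=4.75$. Hence $(a_t,t)\in\Omega_2$. Take $a=a_t$. If $K<0$, then $c>0$ by (2.11). If $K\ge0$, then (2.12) gives $|B|\le KS$, so $c\ge0$, with strict inequality when $t<t^*$.

Suppose that $t>t^*$. Then $t>3+\sqrt3$, and $a<1/(t-1)$ gives
$$B>t-4-\frac2{t-1}-\frac{t-2}{(t-1)^2}=\frac{t(t^2-6t+6)}{(t-1)^2}>0.$$
By (2.12), $B>|K|S$. Hence $c<0$ by (2.11). □

It remains to see how large a constant outer weight can be. Put
$$\bar c=\frac1{1+a}\Big(1-\frac t4+\frac a{1+a}\Big).$$

**Proposition 2.6.** *Let $\alpha^k\equiv a$, $\gamma^k\equiv t\beta$ and $\beta^k\equiv b\in(0,1]$, where $(a,t)\in\Omega\setminus\{(0,2)\}$. Convergence is guaranteed if $b\le2c$, and it is not guaranteed if $b>2\bar c$. The two bounds coincide on $\Omega_1$ and differ by less than $0.05$ on $\Omega_2$.*

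*Proof.* The first assertion follows from Theorem 2.3. For the second, take $\mathcal H=\mathcal P=\mathbb C\cong\mathbb R^2$ and $\theta^k=\delta^k=0$. For small $\varepsilon>0$, let $\gamma\mathbb F$ and $\gamma\mathbb G$ be multiplication by
$$\zeta=\frac{i\tau\varepsilon}{1+i\varepsilon/2}\qquad\text{and}\qquad i(1-\tau)\varepsilon,$$
respectively. Then $\mathbb G$ is maximal monotone, and $\mathbb F$ is $\beta$-cocoercive because $\operatorname{Re}(1/\zeta)=1/t$. The operator $I-J$ is multiplication by
$$r=\frac{\zeta+i(1-\tau)\varepsilon}{1+i(1-\tau)\varepsilon}=i\varepsilon+\rho\varepsilon^2+O(\varepsilon^3).$$
Thus $f^{k+1}=(1-bd)f^k$ with $d=(1+a)r-ar^2$, and
$$|1-bd|^2=1+b(1+a)^2(b-2\bar c)\varepsilon^2+O(\varepsilon^3).$$
If $b>2\bar c$, $\varepsilon$ is small and $f^0\ne0$, the iterates are unbounded.

On $\Omega_1$ we have $c=\bar c$. On $\Omega_2$, the bound $S\le1-a^2$ gives
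$$a(1+a)(t-2)=1-a^2-S^2\ge(1-a^2)(1-S),$$
so $\omega\ge a(3-a)/4$. Therefore
$$2(\bar c-c)\le\frac a2\Big(\frac{1-a}{1+a}\Big)^2\le\frac a2\exp(-4a)\le\frac{\exp(-1)}8<0.05.\qquad\square$$

**Remark 2.7.**

(i) Theorem 2.2 contains [6, Theorem 2.2]. If $\gamma^k/\beta\in[t_0,t_1]\subset(0,2)$, use the compact set $[0,1]\times[t_0,t_1]\subset\Omega_1$. On it, (1.4) gives $2c\ge1+(2-t_1)/4$, so all $\beta^k\le1$ satisfy the upper bound for a suitable $\nu$. Condition (1.3) implies (I1).

(ii) For $a=0$ we have $2c=2-t/2$, the known relaxation bound [3, 4]. This case is admissible exactly for $t\le4$. Step sizes beyond $4\beta$ are therefore due to the Ishikawa step.

(iii) The variants PDI-TFBS(I) and (III) of [6] have $\alpha^k=1$. By Theorem 2.4, the bound $\gamma<2\beta$ on a constant step size cannot be improved for them.

(iv) The variant PDI-TFBS(II) has $\beta^k=1$. With constant $a\in(0,1)$ and $\gamma=t\beta$, it guarantees convergence if and only if
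$$t\le2+\frac{2a(1-a)}{1+a}.$$
Indeed, this inequality is equivalent to $2\bar c\ge1$ and implies $(a,t)\in\Omega_1$, so Proposition 2.6 and Theorem 2.4 cover all cases. The largest value of the bound is $8-4\sqrt2$, attained at $a=\sqrt2-1$.

**Example 2.8.** Let $a=1/4$ and $t=4.55$. Then $S=3/8$, $\omega=0.18875$ and $c=0.041$. By Theorem 2.3, every constant outer weight $b\le0.082$ guarantees convergence.

For $b=0.041$ we may take $\nu=1/2$ in Theorem 2.2. The inertial parameters $\theta=0.15$ and $\delta=-0.05$ satisfy (I2), since $q=0.2$ and $0.24<0.32$. With these values, Algorithm 2.1 converges weakly with step size $4.55\beta$ in any Hilbert space, with no summability assumption on the iterates.

## 3. Applications

In [6], the output weights of an extreme learning machine are computed from the LASSO problem

$$\min_{f\in\mathbb R^M}\ \frac12\|Hf-T\|_2^2+\lambda_1\|f\|_1, \tag{3.1}$$

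where $H\ne0$ is the hidden layer matrix, $T$ is the target and $\lambda_1>0$. This is (1.1) with $\mathbb Ff=H^{\top}(Hf-T)$, $\mathbb G=\partial(\lambda_1\|\cdot\|_1)$ and $\beta=1/\|H\|^2$. Comparison with $f=0$ shows that every minimizer lies in the ball of radius $\|T\|_2^2/(2\lambda_1)$ about the origin. This ball is therefore a valid choice of $\mathcal P$.

**Corollary 3.1.** *Let $\mathcal P$ be a closed convex set containing a minimizer of (3.1), and let $\gamma^k\equiv t/\|H\|^2$ with $0<t<t^*$. Choose $\alpha^k\equiv a$ as in Theorem 2.5, and let*
$$\beta^k\equiv c(a,t),\qquad\theta^k\equiv0.15,\qquad\delta^k\equiv-0.05.$$
*Then $\{f^k\}$ converges to a minimizer of (3.1) in $\mathcal P$.*

*Proof.* We have $0<c\le\bar c<1$. Apply Theorem 2.2 with $\nu=1/2$ and (I2). In $\mathbb R^M$, weak convergence is norm convergence. □

The operators of Theorem 2.4 need not come from a minimization problem, so we do not claim that $t^*$ is optimal for (3.1).

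## 4. Conclusions

For a constant step size, a constant inner weight and summable inertial terms, suitable outer weights guarantee convergence of Algorithm 2.1 exactly when $a(t-1)<1$ and $c(a,t)\ge0$. This enlarges the step size range from $(0,2\beta)$ to $(0,t^*\beta]$, with $t^*\approx4.7466$, and no further enlargement is possible in that setting. Uniformly inside the range, the weights and step sizes may vary, and small constant inertial parameters need no summability condition.

Three questions are not settled here: the exact largest constant outer weight on $\Omega_2$, the step size threshold for variable inner weights, and the threshold when $\mathcal P=\mathcal H$. Our results concern convergence, and we make no claim that the longest step is the fastest.
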